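\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\kl}{\underline{k}}
\newcommand{\eps}{\varepsilon}

\title{How many particles survive the PRticle filter?\\ A square-root law for attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PRticle filter approximates the predictive recursion estimator of a mixing distribution by reweighting a fixed set of $T$ random particles. We ask how many of them keep a positive weight as the sample size tends to infinity. For normal location and Poisson mixtures, with uniform particles and a regular mixing density on a polytope, the answer is of order $\sqrt T$ in every fixed dimension $d$. The limiting effective sample size has the same order, yet the survivors fit the mixture density with Kullback--Leibler error $\exp\{-\Theta(T^{1/(2d)}\log T)\}$. On a general convex body, the number of survivors is determined, up to constants, by the largest hole in the initial particle set. It is of order $(T/\log T)^{d/(d+1)}$ for uniform particles in a ball, $d\ge2$, and arcsine particles in a cube attain the best possible order, $T/\log T$. We also determine when the collapse occurs. For univariate normal mixtures, the survivors form pairs and follow the arcsine law.

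\smallskip
\emph{Keywords and phrases:} Dubiner metric; effective sample size; mixture model; positive cubature; predictive recursion.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) observations from the mixture density
\[ m(x)=m_P(x)=\int_\UU k(x\mid u)\,P(du), \]
where the kernel $k$ is known and the mixing distribution $P$ on $\UU\subset\RR^d$ is to be estimated. Predictive recursion (PR), due to \citet{nqz}, does this in one pass through the data, at the cost of one integral over $\UU$ per observation. To make PR feasible for larger $d$, \citet{dm} introduced the \emph{PRticle filter}. It draws $T$ particles once, from the initial guess $P_0$, and afterwards changes only their weights. They proved that, for fixed data, it converges to the PR estimate as $T\to\infty$.

The main practical concern they raise is \emph{attrition}, the loss of particles whose weights become negligible. They attribute it to particles falling where the true mixing density is small. If that were the only cause, then the effective sample size would settle at a fixed fraction of $T$, as in ordinary importance sampling. Experience with sequential importance sampling suggests the opposite outcome, in which one particle eventually takes all the weight. So it is natural to ask: \emph{if the filter is left to run, how many particles survive?}

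Neither guess is right. Theorem~\ref{thm:root} shows that, when $P$ is supported on a polytope, the number of survivors is of order $\sqrt T$. The exponent does not depend on the dimension. The result applies even when $P$ is uniform and $P_0=P$, so that the ideal importance weights are all equal. The explanation is that the filter turns its particles into a nearly exact cubature rule. The degree of this rule is limited by the largest hole in the particle set, and that one hole fixes the spacing of the survivors over the whole support.

Section~\ref{S:back} reviews the algorithm and related work. Section~\ref{S:main} states the square-root law, its extension to arbitrary convex bodies, the time at which the collapse occurs, and exact asymptotics in one dimension. Section~\ref{S:ex} works out examples, including an initial guess that keeps as many particles as possible, up to a constant factor. Section~\ref{S:conc} concludes, and the proofs are in Appendix~\ref{proofs}.

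\section{Background}\label{S:back}

\subsection{The PRticle filter}

Let $U_1,\ldots,U_T$ be iid from $P_0$ and independent of the data. Take $w_i=(i+1)^{-\gamma}$ with $\gamma\in(1/2,1]$. After normalization, the weights in Algorithm~1 of \citet{dm} are $\omega_{0,t}=1/T$ and
\begin{equation}\label{eq:filter}
\omega_{n,t}=\omega_{n-1,t}\Bigl\{1-w_n+w_n\frac{k(X_n\mid U_t)}{\sum_{j=1}^T\omega_{n-1,j}\,k(X_n\mid U_j)}\Bigr\},\quad n\ge1 .
\end{equation}
Thus $\hat P_n=\sum_t\omega_{n,t}\delta_{U_t}$ is exactly PR started from the empirical distribution of the particles. We use two measures of effective sample size,
\[ \ESS_n=\Bigl(\sum_t\omega_{n,t}^2\Bigr)^{-1}\quad\text{and}\quad \ESS^*_n=\Bigl(\sum_t\omega_{n,t}^{1/2}\Bigr)^2 . \]
The first is the one reported by Dixit and Martin; for the second, see \citet{mel}. They satisfy $1/\max_t\omega_{n,t}\le\ESS_n\le\ESS_n^*\le T$.

\subsection{Sparsity and positive cubature}

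On a fixed support, PR converges to the Kullback--Leibler projection of the truth \citep{mt,martin}. These results do not say how many support points the projection uses. Results on weight collapse in importance sampling \citep{klw,bbl} concern products of likelihood ratios and do not cover the feedback in \eqref{eq:filter}.

The closest statistical work is on the nonparametric maximum likelihood estimator. \citet{lindsay} bounded its number of atoms by $n$. \citet{pw} obtained $O(\log n)$ for univariate normal mixtures by counting zeros of an analytic gradient function, an idea we borrow. Multivariate results have recently been given by \citet{hsw} and, for a randomly reweighted likelihood, by \citet{jiang}. In that work the atoms are free to move, and sparsity comes from the finite sample. Here the sample is infinite, the unrestricted optimum is the continuous distribution $P$, and sparsity comes from the random support. We know of no earlier upper bound for this problem that improves on the order $T$.

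The other related subject is cubature with positive weights. Degree $L$ requires on the order of $L^2$ equally spaced nodes on an interval \citep{wilson}. On a simple polytope, the nodes must form a $C/L$-net in a metric that magnifies the boundary \citep{kuperberg}. Positive rules on random nodes are studied by \citet{mn} and \citet{hlo}. This literature indicates that a good sparse rule \emph{exists} on the particles. The filter, however, fits infinitely many moments and is free to use every particle. Our main task is to prove that it does not.

\section{Long-run attrition}\label{S:main}

\subsection{Conditions and the limiting weights}

Let $\UU\subseteq\{u:|u|\le R_0\}$, $R_0\ge1$, be a convex body, i.e., a compact convex set with non-empty interior. Write $dx$ for the dominating measure on the sample space. The following conditions are assumed throughout, for some $A,b>0$.

\begin{itemize}
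\item[C1.] For each $x$, $\kl(x)=\inf_{u\in\UU}k(x\mid u)$ is positive and $k(x\mid\cdot)$ extends to an entire function on $\mathbb C^d$. With $k_R(x)=\sup_{|z|\le R}|k(x\mid z)|$, we have $\int k_R^3/\kl^2\,dx\le\exp(AR^b)$ for $R\ge R_0$.
\item[C2.] For each multi-index $\alpha$ there is a function $h_\alpha$ such that, for all $u\in\UU$,
\[ \int h_\alpha(x)k(x\mid u)\,dx=u^\alpha,\qquad \int h_\alpha(x)^2k(x\mid u)\,dx\le(1+|\alpha|)^{A|\alpha|}. \]
\item[C3.] The support of $P$ is a convex body $\VV\subseteq\UU$. On $\VV$, its density $p$ lies between two positive multiples of $\varphi^a$, where $\varphi\ge0$ is continuous and concave and $a>0$.
\item[C4.] $P_0$ has a density $p_0\in L_s(\UU)$ for some $s>1$, and $p$ is at most a constant multiple of $p_0$.
\end{itemize}

Normal location and Poisson kernels satisfy C1--C2; see Example~\ref{ex:cube}. Condition C3 covers every density bounded away from zero and infinity on $\VV$, and also densities that vanish at the boundary like a beta density. Condition C4 bounds the ideal importance weights, so it rules out a severe mismatch between $P_0$ and $P$.

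Below, $c,C$ are positive constants that may change from line to line. They depend only on $(k,\UU,P,P_0,\gamma)$. We write $Y_T\asymp Z_T$ if $c\le Y_T/Z_T\le C$ with probability tending to one as $T\to\infty$. We write $Y_T\asymp_p Z_T$ if the ratio and its reciprocal are bounded in probability.

Let $\PT$ be the set of distributions supported on the particles, and put
\[ K(Q)=\int m\log(m/m_Q)\,dx,\qquad K_T=\min_{Q\in\PT}K(Q). \]
The next statement is essentially known \citep{mt}. We prove it in Appendix~\ref{A:time} because we need a version with explicit dependence on $T$.

\begin{prop}\label{prop:limit}
Given the particles, $K$ has a unique minimizer $\hat P_\infty=\sum_t\omega_{\infty,t}\delta_{U_t}$ in $\PT$, and $\omega_{n,t}\to\omega_{\infty,t}$ almost surely for every $t$.
\end{prop}

Call $U_t$ a \emph{survivor} if $\omega_{\infty,t}>0$. Let $N_T$ be the number of survivors and let $\ESS_\infty=\lim_n\ESS_n$. Neither quantity depends on the realized data or on $\gamma$.

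\subsection{The square-root law}

Let $\Was$ denote the 1-Wasserstein distance.

\begin{thm}\label{thm:root}
Suppose that $\VV$ is a polytope, and that $p_0$ is bounded on $\UU$ and bounded away from zero on $\VV$. Then, for every fixed $d\ge1$,
\[ N_T\asymp\ESS_\infty\asymp_p\sqrt T . \]
Moreover, $\log(1/K_T)\asymp_p T^{1/(2d)}\log T$ and $\Was(\hat P_\infty,P)\asymp_p T^{-1/(2d)}$.
\end{thm}

\begin{proof} See Appendix~\ref{A:main}. \end{proof}

For fixed data, $T\omega_{n,t}$ is bounded uniformly in $t$ and $T$, so $\ESS_n$ is of order $T$. Hence the limits of $\ESS_n/T$ in $n$ and in $T$ do not commute.

The collapse affects the mixture and the mixing distribution very differently. The mixture error is smaller than any power of $T$, namely $K_T=\exp\{-\Theta(N_T^{1/d}\log N_T)\}$. For univariate normal mixtures, this exponent has the same order as the optimal worst-case exponent for $N_T$ freely placed atoms \citep{mwy}. The approximation of $P$, in contrast, can deteriorate. If $P_0=P$ and $d\ge2$, then the unweighted particles are within Wasserstein distance $T^{-1/d}$ of $P$, up to a logarithmic factor \citep{fg}. Processing infinitely many observations raises this distance to order $T^{-1/(2d)}$.

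\subsection{General supports and initial guesses}

For a unit vector $\xi$, let $\ell_\xi(u)=\xi^\top u-\min_{v\in\VV}\xi^\top v$. The metric of \citet{dubiner}, in the form used by \citet{dp}, is
\[ \rho(u,v)=\max_{|\xi|=1}\bigl|\ell_\xi(u)^{1/2}-\ell_\xi(v)^{1/2}\bigr|,\quad u,v\in\VV . \]
It satisfies $\rho(u,v)\ge c|u-v|$, and it magnifies distances near the boundary. The covering radius of a finite set $F\subset\VV$ is $r(F)=\max_{u\in\VV}\min_{v\in F}\rho(u,v)$. Let $r_T$ be the covering radius of the particles lying in $\VV$, i.e., the radius of their largest hole.

\begin{thm}\label{thm:general}
Suppose that $\VV=\UU$, an arbitrary convex body. Then
\[ N_T\asymp\ESS_\infty\asymp r_T^{-d},\qquad \log(1/K_T)\asymp r_T^{-1}\log T,\qquad \Was(\hat P_\infty,P)\asymp r_T . \]
The set $F_\infty$ of survivors has covering radius $r(F_\infty)\asymp r_T$.
\end{thm}

\begin{proof} See Appendix~\ref{A:main}. \end{proof}

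In words, the filter thins the particles down to a net whose mesh is the size of their largest hole.

\subsection{Onset of the collapse}

The natural clock for PR is $W_n=w_1+\cdots+w_n$.

\begin{thm}\label{thm:time}
There are constants $c,C$ such that the following holds for every sequence $n=n_T$, which may depend on the particles but not on the data.
\begin{itemize}
\item[(a)] If $\log W_n\le c\,r_T^{-1}\log T$ with probability tending to one, then $\ESS_n^*\asymp_p T$.
\item[(b)] If $\log W_n\ge C\log(1/K_T)$ with probability tending to one, then $\ESS_n\asymp\ESS_n^*\asymp N_T$.
\end{itemize}
Under the hypotheses of either Theorem~\ref{thm:root} or Theorem~\ref{thm:general}, the two thresholds have the same order in probability.
\end{thm}

\begin{proof} See Appendix~\ref{A:time}. \end{proof}

On a polytope, then, $\ESS_n^*$ falls from order $T$ to order $\sqrt T$ when $\log W_n$ is of order $T^{1/(2d)}\log T$. For large $T$ this is a very long time. Part (a) is therefore a guarantee that the filter, with no resampling, remains non-degenerate for sample sizes beyond every power of $T$.

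\subsection{Exact asymptotics in one dimension}

\begin{thm}\label{thm:one}
In Theorem~\ref{thm:root}, let $\UU=\VV=[-1,1]$, let $k$ be a normal location kernel, and let $p$ be continuous. Then
\[ K_T=N_T^{-\{1+o_p(1)\}N_T}. \]
All but $o_p(N_T)$ survivors can be grouped into pairs of neighboring particles. The unweighted empirical distribution of the survivors converges weakly, in probability, to the arcsine law with density $\pi^{-1}(1-u^2)^{-1/2}$.
\end{thm}

\begin{proof} See Appendix~\ref{A:one}. \end{proof}

So the limiting distribution of the surviving locations depends on neither $P$ nor $P_0$. It is the same as that of the nodes of Gaussian quadrature.

\section{Examples}\label{S:ex}

\begin{ex}\label{ex:cube}
For the kernel $\mathsf N_d(x\mid u,\sigma^2I_d)$, we have $k_R^3/\kl^2\le k(x\mid0)\exp(CR|x|+CR^2)$, so C1 holds with $b=2$. For independent Poisson counts with mean vector in $\UU\subset(0,\infty)^d$, we have $k_R^3/\kl^2\le e^{CR}\prod_j(CR^3)^{x_j}/x_j!$, so C1 holds with $b=3$. For C2, take products of scaled Hermite polynomials and of falling factorials, respectively. In one coordinate and degree $j$, their second moments are
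\[ \sum_{i=0}^j\binom ji^2i!\,\sigma^{2i}u^{2j-2i}\quad\text{and}\quad\sum_{i=0}^j\binom ji^2i!\,u^{2j-i}, \]
and both are at most $C^jj!$. Products of beta densities with parameters at least one satisfy C3, because a weighted geometric mean of non-negative affine functions is concave. Hence Theorem~\ref{thm:root} covers both designs in Example~1 of \citet{dm}. With $n=500$, they found effective sample sizes of about $0.33T$ for $d=1$ and $0.15T$ for $d=2$. In the long run, both are of order $\sqrt T$.
\end{ex}

The remaining examples have $\VV=\UU$. We bound $r_T$ from above by \eqref{eq:cover} in the appendix. For lower bounds, consider $M$ disjoint sets, each of $P_0$-probability at most $\theta\le1/2$. By negative association of multinomial counts,
\begin{equation}\label{eq:occupy}
\Pr(\text{every set contains a particle})\le\{1-(1-\theta)^T\}^M\le\exp(-Me^{-2T\theta}).
\end{equation}

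\begin{ex}
Let $\UU$ be the unit ball, $d\ge2$, and let $P_0$ be uniform. Lift $u$ to $\tilde u=(u,\sqrt{1-|u|^2})$ on the upper hemisphere. Since $2\ell_\xi(u)=|\tilde u+(\xi,0)|^2$, we have $\rho(u,v)\le|\tilde u-\tilde v|$. Volume lifts to surface area weighted by the last coordinate, so every $\rho$-ball of radius $r\le1$ has volume at least $cr^{d+1}$. If $|v|=1$, then $\rho(u,v)^2\ge1-u^\top v\ge|u-v|^2/2$. So the $\rho$-ball about $v$ has volume at most $Cr^{d+1}$, and there are $cr^{1-d}$ disjoint balls of this kind. Now \eqref{eq:cover} and \eqref{eq:occupy} give $r_T^{d+1}\asymp T^{-1}\log T$, and
\[ N_T\asymp(T/\log T)^{d/(d+1)}. \]
\end{ex}

\begin{ex}
For any $\UU$ and $P_0$, pack $2M$ disjoint Euclidean balls of radius $cM^{-1/d}$ into $\UU$, where $M=\lceil4T/\log T\rceil$. At least $M$ of them have probability at most $1/M$. By \eqref{eq:occupy}, one of these is empty with probability tending to one. Thus $r_T\ge cM^{-1/d}$, and $N_T\le CT/\log T$ for every initial guess satisfying C4.

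This order is attained on $[0,1]^d$ by the product of arcsine laws, i.e., $u_j=\sin^2\theta_j$ with $\theta$ uniform on $[0,\pi/2]^d$. Condition C4 holds for any $s\in(1,2)$. Since $\ell_\xi=\sum_j(\xi_j^+\sin^2\theta_j+\xi_j^-\cos^2\theta_j)$, we have $\rho(u,u')\le|\theta-\theta'|$. Every $\rho$-ball of radius $r\le1$ therefore has probability at least $cr^d$, and
\[ N_T\asymp T/\log T . \]
For a uniform target on a cube, sampling from the target keeps about $\sqrt T$ particles, while sampling from the arcsine law keeps about $T/\log T$.
\end{ex}

\section{Conclusion}\label{S:conc}

The PRticle filter has a source of attrition that is separate from any mismatch between $P_0$ and $P$. It acts slowly, and its final extent is set by the largest hole in the particle set. Since $\hat P_\infty$ is also the population maximum likelihood estimator on a random grid, Theorems~\ref{thm:root}, \ref{thm:general} and \ref{thm:one} describe that estimator too.

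The results have some limitations. The constants depend on $d$, so nothing is claimed for growing dimension. Theorem~\ref{thm:time}(a) is proved for $\ESS_n^*$ and not for the smaller quantity $\ESS_n$. Conditions C1--C2 exclude normal location--scale mixtures, which are not identifiable, and the number of survivors in that model remains open.

\appendix

\section{Proofs}\label{proofs}

\subsection{Polynomials on the support}

Let $\Pi_L$ be the real polynomials of total degree at most $L$, let $\|q\|=\sup_\VV|q|$, and let $B(u,r)$ be the closed $\rho$-ball in $\VV$. We use Theorems~2.1 and 2.2 of \citet{dp}. By their (3.4), these hold on every convex body, with constants depending on the body. For $L\ge1$, the first says that
\begin{equation}\label{eq:bern}
|q(u)-q(v)|\le CL\rho(u,v)\|q\|,\quad q\in\Pi_L,\quad u,v\in\VV .
\end{equation}
The second says that for each $v\in\VV$ there is $\psi_{v,L}\in\Pi_L$ with
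\begin{equation}\label{eq:peak}
\psi_{v,L}(v)=1,\qquad 0\le\psi_{v,L}(u)\le C\exp\bigl\{-c\sqrt{L\rho(u,v)}\bigr\},\quad u\in\VV .
\end{equation}

They also show that Lebesgue measure is doubling for $\rho$. The same is true of $P$. Indeed, let $v\in B(u,2r)$, $v'=u+(v-u)/4$ and $y=\ell_\xi(u)^{1/2}$. Then $\ell_\xi(v')\le\frac34y^2+\frac14(y+2r)^2\le(y+r)^2$, and $\ell_\xi(v')^{1/2}\ge y-r/2$ by concavity. So $v'\in B(u,r)$. Since $\varphi(v')\ge\varphi(v)/4$, a change of variables gives
\[ P\{B(u,2r)\}\le2^DP\{B(u,r)\} \]
for a constant $D$. It follows that $P\{B(u,r)\}\ge cr^D$ for $r\le1$. Summing over dyadic shells gives
\begin{equation}\label{eq:shell}
\int\{1+L\rho(u,v)\}^{-D-1}P(du)\le CP\{B(v,1/L)\}.
\end{equation}
A maximal $r$-separated set has at most $Cr^{-D}$ points, so, for $r\le1$,
\begin{equation}\label{eq:cover}
\Pr(r_T>2r)\le Cr^{-D}\exp\bigl[-T\inf_{u\in\VV}P_0\{B(u,r)\}\bigr].
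\end{equation}
Finally, \eqref{eq:bern} shows that $\psi=\psi_{v,L}$ is at least $1/2$ on $B(v,c/L)$. Together with \eqref{eq:peak} and \eqref{eq:shell}, this gives
\begin{equation}\label{eq:local}
\int\psi^2dP\ge cP\{B(v,1/L)\}\ge cL^{-D},\qquad\int\rho(\cdot,v)^4\psi^2\,dP\le CL^{-4}\int\psi^2dP .
\end{equation}

The next lemma adapts two arguments from analysis on the sphere: the maximal function of \citet{dai} and the duality argument of \citet{mnw}.

\begin{lem}\label{lem:cub}
There is $\delta>0$ with the following property. Let $F\subset\VV$ be finite with $r(F)\le\delta/L$. Let $\pi:\VV\to F$ be a measurable nearest-point map for $\rho$, and let $\mu=P\circ\pi^{-1}$. Then some distribution $Q\le\frac32\mu$ satisfies $\int q\,dQ=\int q\,dP$ for all $q\in\Pi_L$.
\end{lem}

\begin{proof}
For $q\in\Pi_L$, put $q^*(u)=\sup_{v\in\VV}|q(v)|\{1+L\rho(u,v)\}^{-D-1}$. With $\psi=\psi_{u,L}$, we have $\|q\psi\|\le Cq^*(u)$. If $\rho(u,v)\le\eta/L$, then \eqref{eq:bern} gives $|\psi(v)-1|\le C\eta$ and $|q(v)\psi(v)-q(u)|\le C\eta q^*(u)$. So, for all small $\eta$,
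\begin{equation}\label{eq:osc}
|q(v)-q(u)|\le C_1\eta\,q^*(u)\quad\text{whenever }\rho(u,v)\le\eta/L .
\end{equation}
Fix such an $\eta\le1$ with $C_1\eta\le1/2$. Let $\bar q(v)$ be the $P$-average of $|q|$ over $B(v,\eta/L)$, so that $|q(v)|\le\bar q(v)+q^*(v)/2$. The triangle inequality gives $q^*(v)\le\{1+L\rho(u,v)\}^{D+1}q^*(u)$. Therefore
\[ q^*(u)\le2\sup_v\frac{\bar q(v)}{\{1+L\rho(u,v)\}^{D+1}}\le C\int\frac{|q(y)|\,P(dy)}{P\{B(y,1/L)\}\{1+L\rho(u,y)\}^{D+1}}, \]
where the second step uses doubling. By \eqref{eq:shell}, $\int q^*dP\le C\int|q|\,dP$.

Now apply \eqref{eq:osc} with $\delta$ in place of $\eta$. For small $\delta$, we get $\int|q\circ\pi-q|\,dP\le\frac13\int|q|\,dP$. Hence $\int|q|\,d\mu\ge\frac23\int|q|\,dP$ and $|\int q\,d(P-\mu)|\le\frac12\int|q|\,d\mu$. By the Hahn--Banach theorem in $L_1(\mu)$, there is $h$ with $|h|\le1/2$ and $\int q\,d(P-\mu)=\int qh\,d\mu$ on $\Pi_L$. Take $dQ=(1+h)\,d\mu$.
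\end{proof}

\subsection{Moments and mixtures}

For a distribution $Q$ on $\UU$, define the gradient function
\[ g_Q(u)=\int k(x\mid u)\frac{m(x)}{m_Q(x)}\,dx-1 . \]
Then $\int g_Q\,dQ=0$, and the inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:grad}
K(Q)-K(Q')\le\int g_Q\,dQ' .
\end{equation}

\begin{lem}\label{lem:kernel}
Let $\kappa=1/(2b)$. For all large $L$, the following hold for every distribution $Q$ on $\UU$.
\begin{itemize}
\item[(a)] If $Q$ and $P$ agree on $\Pi_L$, then $K(Q)\le L^{-\kappa L}$.
\item[(b)] The function $g_Q$ is entire, with $|g_Q(z)|\le2\exp(AR^b)$ for $|z|\le R$ and $R\ge R_0$. Some $q\in\Pi_L$ has $\sup_\UU|g_Q-q|\le L^{-\kappa L}$.
\item[(c)] For $q\in\Pi_L$, $|\int q\,d(P-Q)|\le L^{CL}\|q\|K(Q)^{1/2}$. This part holds for all $L\ge2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $f$ be entire and $R\ge2R_0$. Cauchy's estimate for $\zeta\mapsto f(\zeta u)$ shows that the degree-$L$ Taylor polynomial of $f$ has error at most $(R_0/R)^L\sup_{|z|\le R}|f(z)|$ on $\UU$. In (a), this gives $|m-m_Q|\le2(R_0/R)^Lk_R$, so
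\[ K(Q)\le\int\frac{(m-m_Q)^2}{m_Q}\,dx\le4(R_0/R)^{2L}\exp(AR^b). \]
In (b), the integrand defining $g_Q$ is dominated on $|z|\le R$ by $k_R^2/\kl$, which gives analyticity and the growth bound. Both approximation claims follow by taking $R=L^{1/b}$.

For (c), C2 and the Cauchy--Schwarz inequality give
\[ \Bigl|\int u^\alpha d(P-Q)\Bigr|^2\le\int h_\alpha^2(\sqrt m+\sqrt{m_Q})^2dx\int(\sqrt m-\sqrt{m_Q})^2dx\le4(1+|\alpha|)^{A|\alpha|}K(Q). \]
Expand $q$ in products of Chebyshev polynomials on a cube inside $\VV$. Each coefficient is at most $2^d\|q\|$ in absolute value. So the monomial coefficients of $q$ have absolute sum at most $C^L\|q\|$, and (c) follows.
\end{proof}

The function $K$ is continuous on the simplex $\PT$ and strictly convex in $m_Q$. By C2, $m_Q$ determines the moments of $Q$, and hence $Q$. So the minimizer $\hat P_\infty$ is unique, and $K_T>0$. Write $g=g_{\hat P_\infty}$. The derivative of $K$ at $\hat P_\infty$ toward $\delta_{U_t}$ is $-g(U_t)$, and $\int g\,d\hat P_\infty=0$. With \eqref{eq:grad}, this gives
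\begin{equation}\label{eq:kkt}
g(U_t)\le0\text{ for all }t,\qquad g=0\text{ at every survivor},\qquad\int g\,dP\ge K_T .
\end{equation}

\begin{lem}\label{lem:hole}
The bound $\log\{1/K(Q)\}\le Cr^{-1}\log(2+r^{-1})$ holds in each of the following cases.
\begin{itemize}
\item[(a)] $Q$ is supported on a finite set $F\subset\VV$ with $r(F)=r$.
\item[(b)] $\VV$ is a polytope with a vertex $v$, $0<r\le1$, and $Q$ is supported on $\{u\in\UU:|u-v|\ge r^2\}$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:kernel}(c), it suffices to find $q$ of degree at most $C/r$ with $\|q\|\le C$, $q\le0$ on the support of $Q$, and $\int q\,dP\ge cr^{D+4}$. Below, $A_1$ and then $A_2$ are large fixed integers, and $L=\lceil A_1/r\rceil$.

In (a), choose $v$ at $\rho$-distance $r$ from $F$. Then $\psi_1=\psi_{v,L}$ is at most $1/2$ on $F$, and $\psi_1\ge1-CL\rho(\cdot,v)$. Put $\psi_2=\psi_{v,A_2L}$ and $q=(\psi_1-1/2)\psi_2^2$. By \eqref{eq:local} and H\"older's inequality, $\int q\,dP\ge(1/2-C/A_2)\int\psi_2^2\,dP\ge cr^D$.

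In (b), some $\xi$ has $\ell_\xi(v)=0$ and $\ell_\xi(u)\ge c|u-v|$ on $\VV$. So $|u-v|\le C\rho(u,v)^2$ there. Put $q(u)=(r^4-|u-v|^2)\psi_{v,L}(u)^2$. By \eqref{eq:local}, $\int q\,dP\ge(r^4-CL^{-4})\int\psi_{v,L}^2\,dP\ge cr^{D+4}$.
\end{proof}

\subsection{Counting the survivors}

The survivors lie in the zero set of $g$. When $d\ge2$, this set can be a hypersurface, so counting zeros does not bound $N_T$. We instead enclose it in a very thin set defined by a polynomial. The next lemma shows that no such set contains many particles. It uses the double sampling argument of \citet{kpw}.

\begin{lem}\label{lem:thin}
With probability $1-O(T^{-2})$, the following holds for all $L$. If $q\in\Pi_L$ has rational coefficients and $S=\{u\in\UU:q(u)>0\}$ has $P_0(S)\le T^{-3}$, then $S$ contains fewer than $4\dim\Pi_L$ particles.
\end{lem}

\begin{proof}
Fix $L$, put $V=\dim\Pi_L$, and extend the particles to an iid sample of size $T^2$. If some $S$ violates the claim, then it misses all the new points with conditional probability at least $1-1/T\ge1/2$. The sets $\{q>0\}$ have Vapnik--Chervonenkis dimension at most $V$. By Sauer's lemma, they pick out at most $(T^2+1)^V$ subsets of the extended sample. Under a random ordering of that sample, a given subset of size at least $4V$ falls within the first $T$ positions with probability at most $T^{-4V}$. By exchangeability, the claim fails for this $L$ with probability at most $2(2/T^2)^V$. Now sum over $L$.
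\end{proof}

The following lemma is the central step. It ties the number of survivors to the approximation error.

\begin{lem}\label{lem:main}
Define $J$ by $K_T=T^{-J}$. There is a constant $M\ge1$ such that, with probability tending to one:
\begin{itemize}
\item[(a)] the rule $Q$ of Lemma~\ref{lem:cub}, for the particles in $\VV$ and $L=\lfloor\delta/r_T\rfloor$, has $K(Q)\le T^{-c/r_T}$; also $J\ge c/r_T$ and $J\ge T^c$;
\item[(b)] $J\le CT$, and every $Q\in\PT$ with $K(Q)\le2K_T$ has $\max_tQ\{U_t\}\le CJ^{-d}$ and $\Was(Q,P)\le C/J$;
\item[(c)] at most $CJ^d$ particles have $|g(U_t)|\le T^{-MJ}$.
\end{itemize}
Consequently, $N_T\asymp\ESS_\infty\asymp J^d$ and $\Was(\hat P_\infty,P)\asymp1/J$.
\end{lem}

\begin{proof}
By C4 and \eqref{eq:cover}, $r_T\le T^{-1/(2D)}$ with probability tending to one. We work on this event and that of Lemma~\ref{lem:thin}, with $T$ large. Part (a) follows from Lemma~\ref{lem:kernel}(a), since $\log L\ge c\log T$.

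For (b), take $L=\lfloor c_1\min(J,T^2)\rfloor$. If $c_1$ is small, then Lemma~\ref{lem:kernel}(c) gives
\begin{equation}\label{eq:match}
\Bigl|\int q\,d(P-Q)\Bigr|\le2T^{-J/4}\|q\|\le L^{-d}\|q\|,\quad q\in\Pi_L .
\end{equation}
Apply \eqref{eq:peak} to the body $\UU$ and the point $U_t$. This gives $\psi\in\Pi_L$ with $\psi(U_t)=1$ and $0\le\psi(u)\le C\exp(-c\sqrt{L|u-U_t|})$ on $\UU$. Since $p$ is bounded,
\[ Q\{U_t\}\le\int\psi\,dQ\le\int\psi\,dP+CL^{-d}\le CL^{-d}. \]
Some weight is at least $1/T$, so $L\le CT$. Hence $\min(J,T^2)=J\le CT$, and the bound on the weights follows. By Jackson's theorem on a cube containing $\UU$, every 1-Lipschitz function is uniformly within $C/L$ of $\Pi_L$. With \eqref{eq:match}, this gives $\Was(Q,P)\le C/L$.

For (c), we first show that $|g|$ is small only on a thin set. By \eqref{eq:kkt}, $g(u_0)\ge T^{-J}$ for some $u_0\in\VV$. Let $\Lambda=2R_0$, fix a unit vector $\xi\in\RR^d$, and put $f(\zeta)=g(u_0+\zeta\xi)$ for $\zeta\in\mathbb C$. By Lemma~\ref{lem:kernel}(b), $|f|\le e^{CJ}$ on $|\zeta|\le J^{1/b}$. Jensen's formula bounds the number of zeros of $f$ in $|\zeta|<2\Lambda$ by
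\[ \frac{CJ+J\log T}{\log\{J^{1/b}/(2\Lambda)\}}\le C_2J, \]
where we used $J\ge T^c$.

Divide $f$ by the Blaschke factors $2\Lambda(\zeta-z_j)/(4\Lambda^2-\bar z_j\zeta)$ of these zeros $z_j$. The quotient $f_1$ has no zeros in the disc, is bounded there by a constant $C_3$, and has $|f_1(0)|\ge T^{-J}$. Harnack's inequality for $\log(C_3/|f_1|)$ gives $|f_1|\ge C_3^{-2}T^{-3J}$ on $|\zeta|\le\Lambda$. On that smaller disc, each Blaschke factor has modulus at least $|\zeta-z_j|/(3\Lambda)$.

Fix $\beta$ with $(\beta-1)(1-1/s)>3$. If $y\in[0,\Lambda]$ is at distance at least $T^{-\beta}$ from every $z_j$, then
\[ |f(y)|\ge C_3^{-2}T^{-3J}\{T^{-\beta}/(3\Lambda)\}^{C_2J}>4\eps,\qquad\eps:=T^{-MJ}, \]
for a large constant $M$. The remaining $y$ have total length at most $2C_2JT^{-\beta}\le CT^{1-\beta}$. These bounds are uniform in $\xi$. Integrating in polar coordinates about $u_0$ and applying H\"older's inequality, we get
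\[ P_0\{u\in\UU:|g(u)|\le4\eps\}\le\|p_0\|_{L_s}(CT^{1-\beta})^{1-1/s}\le T^{-3}. \]

Since $J\ge T^c$, Lemma~\ref{lem:kernel}(b) provides $q$ of degree at most $CJ$ with $|g-q|<\eps$ on $\UU$. The polynomial $4\eps^2-q^2$ is positive on $\UU\cap\{|g|\le\eps\}$ and negative on $\UU\cap\{|g|\ge4\eps\}$. Both sets are compact, so this persists when its coefficients are replaced by nearby rationals. Lemma~\ref{lem:thin} now gives (c).

Finally, (b), (c) and \eqref{eq:kkt} give $cJ^d\le\ESS_\infty\le N_T\le CJ^d$. Euclidean balls of radius $cN_T^{-1/d}$ about the survivors have total $P$-probability at most $1/2$. So $\Was(\hat P_\infty,P)\ge cN_T^{-1/d}\ge c/J$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:root} and \ref{thm:general}}\label{A:main}

For Theorem~\ref{thm:root}, it suffices by Lemma~\ref{lem:main} to show that $J=O_p(T^{1/(2d)})$ and $r_T=O_p(T^{-1/(2d)})$. Since $J\ge c/r_T$, these imply $J\asymp_p1/r_T\asymp_pT^{1/(2d)}$.

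Fix a vertex $v$. Since $p_0$ is bounded, some particle is within Euclidean distance $r^2$ of $v$ with probability at most $CTr^{2d}$. Take $r=\eta T^{-1/(2d)}$ in Lemma~\ref{lem:hole}(b). For large $T$, this gives $J\le C\eta^{-1}T^{1/(2d)}$ with probability at least $1-C\eta^{2d}$, which is the first bound.

For the second, triangulate $\VV$. On a simplex with barycentric coordinates $\lambda_0,\ldots,\lambda_d$, we have $\ell_\xi=\sum_ja_j\lambda_j$ with $0\le a_j\le C$. So $\ell_\xi^{1/2}$ is the Euclidean norm of the vector $(\sqrt{a_j\lambda_j})_j$, and
\[ \rho(u,u')\le C\max_j\bigl|\lambda_j(u)^{1/2}-\lambda_j(u')^{1/2}\bigr| . \]
Given $u$ in the simplex, label the coordinates so that $\lambda_0(u)\ge1/(d+1)$. Then $u$ belongs to one of the cells
\[ \{(i_j-1)^2r^2\le\lambda_j<i_j^2r^2,\ j=1,\ldots,d\},\qquad i_1,\ldots,i_d\in\{1,2,\ldots\}. \]
On that cell $|\lambda_0-\lambda_0(u)|\le Cr$. So, for small $r$, the cell lies in the simplex and has $\rho$-diameter at most $Cr$. Its $P_0$-probability is at least $cr^{2d}\prod_j(2i_j-1)$. A union bound over simplices, labelings and cells gives
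\[ \Pr(r_T>Cr)\le C\sum_{i_1,\ldots,i_d\ge1}\exp\Bigl\{-cTr^{2d}\prod_j(2i_j-1)\Bigr\}. \]
The right side tends to zero as $Tr^{2d}\to\infty$, which proves Theorem~\ref{thm:root}.

For Theorem~\ref{thm:general}, all particles lie in $\VV$, so $r(F_\infty)\ge r_T$. On the event of Lemma~\ref{lem:main}, $1/r_T\le CJ\le CT$. Applying Lemma~\ref{lem:hole}(a) to $\hat P_\infty$ therefore gives
\[ c/r_T\le J\le C/r(F_\infty)\le C/r_T . \]
All the claims now follow from Lemma~\ref{lem:main}. \qed

\subsection{Proofs of Proposition~\ref{prop:limit} and Theorem~\ref{thm:time}}\label{A:time}

Here $\E$ denotes expectation given the particles, and $\E_{n-1}$ also conditions on $X_1,\ldots,X_{n-1}$. Write $\hat m_n=m_{\hat P_n}$ and $g_n=g_{\hat P_n}$, and let $\KL$ denote Kullback--Leibler divergence on $\PT$. We start with the two supermartingale inequalities that are standard for PR \citep{mt}. Both use $-\log(1+y)\le-y+Cy^2$ for $y\ge-2^{-1/2}$, and the bound $\int(k_{R_0}/\kl)^2m\,dx\le C$ from C1.

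Put $Z_n(u)=k(X_n\mid u)/\hat m_{n-1}(X_n)-1$. Then $d\hat P_n=(1+w_nZ_n)\,d\hat P_{n-1}$, $\E_{n-1}Z_n=g_{n-1}$, and $-1\le Z_n\le(k_{R_0}/\kl)(X_n)$. So, for $Q\in\PT$,
\[ \E_{n-1}\KL(Q,\hat P_n)\le\KL(Q,\hat P_{n-1})-w_n\int g_{n-1}\,dQ+Cw_n^2 . \]
Summing and using \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:regret}
\E\,\KL(Q,\hat P_n)+\sum_{i=1}^nw_i\{\E K(\hat P_{i-1})-K(Q)\}\le\KL(Q,\hat P_0)+C .
\end{equation}
Next, write $\hat m_n/\hat m_{n-1}=1+w_nY_n$. Then $1+Y_n$ is a ratio of two mixture densities, so $-1\le Y_n\le k_{R_0}/\kl$. Also $\E_{n-1}\int Y_nm\,dx=\int(1+g_{n-1})g_{n-1}\,d\hat P_{n-1}=\int g_{n-1}^2\,d\hat P_{n-1}\ge0$. Hence
\begin{equation}\label{eq:super}
\E_{n-1}K(\hat P_n)\le K(\hat P_{n-1})+Cw_n^2 .
\end{equation}

Let $e_n=\E K(\hat P_n)-K_T$. By \eqref{eq:super}, $e_n\le e_{i-1}+C\sum_{j=i}^nw_j^2$ for $i\le n$. Multiply by $w_i$, sum over $i$, and use \eqref{eq:regret} with $Q=\hat P_\infty$. This gives $W_ne_n\le\log T+C+C\sum_{j\le n}w_j^2W_j$. For $\tau=\gamma-1/2$, the series $\sum_jw_j^2W_j^\tau$ converges. So
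\begin{equation}\label{eq:rate}
e_n\le CW_n^{-\tau}(1+\log T)\quad\text{whenever }W_n\ge1 .
\end{equation}
By \eqref{eq:super}, $K(\hat P_n)+C\sum_{j>n}w_j^2$ is a non-negative supermartingale, so $K(\hat P_n)$ converges almost surely. By \eqref{eq:rate} and Fatou's lemma, the limit is $K_T$. Compactness of $\PT$ and uniqueness of the minimizer prove Proposition~\ref{prop:limit}.

For Theorem~\ref{thm:time}, work on the event of Lemma~\ref{lem:main}. In part (a), let $Q$ be the rule in Lemma~\ref{lem:main}(a), so that $W_nK(Q)\le1$. Jensen's inequality gives
\[ 0\le\log(T/\ESS_n^*)=-2\log\sum_t(\omega_{n,t}/T)^{1/2}\le\KL(Q,\hat P_n)+\KL(Q,\hat P_0). \]
By \eqref{eq:regret}, the conditional mean of the right side is at most $2\KL(Q,\hat P_0)+C$. In the notation of Lemma~\ref{lem:cub}, Jensen's inequality also gives $\KL(Q,\hat P_0)\le\log(\frac94T\sum_t\mu\{U_t\}^2)$. It remains to show that $T\sum_t\mu\{U_t\}^2=O_p(1)$.

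Put $R(u)=\rho(u,\pi u)$. If $\pi u=\pi v$ and $R(v)\le R(u)$, then $v\in B(u,2R(u))$. By doubling and C4,
\[ \sum_t\mu\{U_t\}^2\le2\int P\{B(u,2R(u))\}\,P(du)\le C\int P_0\{v\in\VV:\rho(u,v)<R(u)\}\,P(du). \]
The last integrand is the conditional probability that an extra particle lands in $\VV$ strictly closer to $u$ than all the others in $\VV$. By exchangeability, its mean over the particles is at most $1/(T+1)$. This proves (a).

In part (b), let $\eps=T^{-MJ}\le K_T$. If $C$ is large, then \eqref{eq:rate} gives $e_n\le\eps/T^2$. So $K(\hat P_n)-K_T\le\eps/T$ with conditional probability at least $1-1/T$. On that event, Lemma~\ref{lem:main}(b) gives $\ESS_n\ge cJ^d$. Let $G=\{t:|g(U_t)|\le\eps\}$. By \eqref{eq:grad} and \eqref{eq:kkt},
\[ \eps\sum_{t\notin G}\omega_{n,t}\le-\int g\,d\hat P_n\le K(\hat P_n)-K_T\le\eps/T . \]
The Cauchy--Schwarz inequality, applied on $G$ and on its complement, gives $\ESS_n^*\le(|G|^{1/2}+1)^2\le CJ^d$. This proves (b). The thresholds have the same order because $J\asymp_p1/r_T$, as shown in Appendix~\ref{A:main}. \qed

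\subsection{Proof of Theorem~\ref{thm:one}}\label{A:one}

Statements in this proof hold with probability tending to one. Define $I>1$ by $K_T=I^{-I}$. By Theorem~\ref{thm:root}, $I\asymp_p\sqrt T$ and $\Was(\hat P_\infty,P)=o_p(1)$. We first show that $N_T/I\to1$ in probability, which is the first claim.

\emph{Upper bound.} Let $\chi^2=\int(m-\hat m_\infty)^2/\hat m_\infty\,dx=\int g\,dP\ge K_T$. Then $g(u_0)\ge\chi^2$ for some $u_0\in\UU$. Since $g(z)=\int k(x\mid z)(m/\hat m_\infty-1)\,dx$, the Cauchy--Schwarz inequality gives $|g(z)|\le\chi e^{CR^2}$ for $|z|\le R$, $R\ge1$. Let $Z$ be the number of zeros of $g$ in $\UU$, counted with multiplicity. Jensen's formula on the disc of radius $\sqrt I$ about $u_0$ gives
\begin{equation}\label{eq:zeros}
N_T\le Z\le\frac{\frac12I\log I+CI}{\log(\sqrt I/2)}=\{1+o_p(1)\}I .
\end{equation}

\emph{Lower bound.} Fix $\eta\in(0,1)$ and let $L=\lfloor(1-\eta)I\rfloor$, so that $T^{1/3}\le L\le T$. By Example~\ref{ex:cube}, the factor $L^{CL}$ in Lemma~\ref{lem:kernel}(c) can be replaced by $C^LL^{L/2}$. So $Q=\hat P_\infty$ satisfies
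\begin{equation}\label{eq:fine}
\Bigl|\int q\,d(P-Q)\Bigr|\le L^{-\eta L/3}\|q\|,\quad q\in\Pi_L .
\end{equation}
Fix an integer $\nu>108/\eta$, and suppose that $N_T\le L-\nu$. Partition $\UU$ into $2\nu$ equal intervals. We can choose $\nu$ of them that each contain at most $L/\nu$ survivors. Since $\hat P_\infty$ is close to $P$, the middle third of the $j$th chosen interval contains a survivor $a_j$ of weight at least $T^{-2}$. Let $G$ be the set of the other survivors, so $|G|\le L-2\nu$. All particles are at least $T^{-3}$ apart.

Now regard $L$, the chosen intervals and $G$ as fixed. Call a vector $a=(a_1,\ldots,a_\nu)$ \emph{admissible} if two conditions hold. First, each $a_j$ lies in its middle third, at distance at least $T^{-3}$ from $G$. Second, some distribution $Q$ on $G\cup\{a_1,\ldots,a_\nu\}$ satisfies \eqref{eq:fine} and gives each $a_j$ weight at least $T^{-2}$. The vector found above is admissible.

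Let $a,a'$ be admissible, with distributions $Q,Q'$, and fix $j$. Let $q$ be the monic polynomial whose roots are the points of $G$, all the $a'_i$, and the $a_i$ with $i\ne j$. Then $q\in\Pi_L$, $\|q\|\le2^L$, and $\int q\,d(Q-Q')=Q\{a_j\}q(a_j)$. Roots outside the $j$th interval are at distance at least $1/(3\nu)$ from $a_j$. So \eqref{eq:fine} gives
\[ T^{-2}\,T^{-3L/\nu}(3\nu)^{-L}|a_j-a_j'|\le2^{L+1}L^{-\eta L/3}. \]
Since $T\le L^3$ and $9/\nu<\eta/12$, this yields $|a_j-a'_j|\le L^{-\eta L/4}$ for large $L$. Thus, given the particles in $G$, any $\nu$ other specified particles form an admissible vector with probability at most $(CL^{-\eta L/4})^\nu$. There are at most $4^\nu$ choices of intervals and $(T+1)^L\le L^{4L}$ choices of indices. The resulting union bound is
\[ \sum_{L\ge T^{1/3}}4^\nu L^{4L}(CL^{-\eta L/4})^\nu\to0 . \]
So $N_T>L-\nu$. Since $\eta$ is arbitrary, $N_T/I\to1$ in probability.

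\emph{Pairs and the arcsine law.} Order the particles, and consider a maximal run of $j$ consecutive particles at which $g=0$. Split it into $\lceil j/2\rceil$ \emph{blocks} of one or two neighboring particles. Every survivor lies in a block. With at most two exceptions, a run is flanked on both sides by particles with $g<0$. Between those, $g$ has an even number of zeros, and hence at least $2\lceil j/2\rceil$. By \eqref{eq:zeros}, the number of blocks is at most $Z/2+1\le\{1+o_p(1)\}I/2$.

Write $u=\cos\theta$, $\tilde p(\theta)=p(\cos\theta)\sin\theta$ and $l=\lfloor L/2\rfloor$. For a block containing $\cos\theta_0$, define $q\in\Pi_l$ by
\[ q(\cos\theta)=\frac2l\sum_{j=1}^l\cos(j\theta_0)\cos(j\theta), \]
so that $\|q\|\le2$. The following estimates are uniform for $\theta_0$ in compact subsets of $(0,\pi)$. The largest gap between particles is $O_p(T^{-1}\log T)=o_p(1/l)$, so $q=1+o_p(1)$ on the block. By orthogonality, $\int_0^\pi q(\cos\theta)^2d\theta=\{1+o_p(1)\}\pi/l$. Also $q=O(1/l)$ outside any fixed neighborhood of $\theta_0$. Applying \eqref{eq:fine} to $q^2$, we see that the block has weight at most $\{1+o_p(1)\}\pi\tilde p(\theta_0)/l$.

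Let $E\subset(-1,1)$ be a compact interval with arcsine probability $\mathcal A(E)$. The number of blocks meeting $E$ is then at least
\[ \{1-o_p(1)\}\frac l\pi\int_E\frac{\hat P_\infty(du)}{\tilde p(\arccos u)}=\{(1-\eta)\mathcal A(E)+o_p(1)\}\frac I2 . \]
Since $\eta$ and $E$ are arbitrary, comparison with the upper bound shows that there are $\{1+o_p(1)\}I/2$ blocks and that their locations follow the arcsine law in the limit. They contain all $\{1+o_p(1)\}I$ survivors. So all but $o_p(I)$ blocks consist of two survivors, which proves the remaining claims. \qed

\end{document}
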